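\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{limit theorems for sums of fourwise free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider infinitesimal triangular arrays of selfadjoint operators in a tracial probability space, whose rows are independent in the sense that the trace factors between each entry and the remaining ones. We show that the limit theorem of Bercovici--Pata and Chistyakov--G\"otze holds for such arrays, without moment assumptions, as soon as any four entries of a row are free. Under Gnedenko's conditions, three do not suffice if the expected limit has a semicircular component, and two suffice if it has none. Assuming no freeness, we also show that the normalized sums of an independent, identically distributed sequence can have a nondegenerate limit only if the common distribution lies in a classical domain of attraction.
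\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. By a \emph{random variable} we mean a selfadjoint operator affiliated with $M$. As in \cite{JX}, random variables $X_1,\dots,X_d$ are called \emph{independent} if
\[
\tau(ab)=\tau(a)\tau(b)
\]
whenever $a$ is in the von Neumann algebra generated by one of them, and $b$ is in the von Neumann algebra generated by all the others. This property is shared by classically independent variables, free variables, Clifford generators and orthogonal $q$-Gaussian variables. It also holds for stochastically independent random matrices whose spectral projections have scalar expectations. It does not determine the distribution of $X_1+\cdots+X_d$, which is the classical convolution $\mu_1*\cdots*\mu_d$ of the individual distributions when the variables commute, and the free convolution $\mu_1\boxplus\cdots\boxplus\mu_d$ when they are free. We say that the variables are \emph{$r$-wise free} if every subfamily with at most $r$ members is free.

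An array $\{X_{nk}:n\ge1,\,1\le k\le k_n\}$ of random variables, with distributions $\mu_{nk}$, is \emph{infinitesimal} if $\max_k\mu_{nk}(\{|t|\ge\varepsilon\})\to0$ as $n\to\infty$, for each $\varepsilon>0$. We are interested in the limit distributions of
\[
S_n=c_n+X_{n1}+\cdots+X_{nk_n},\qquad c_n\in\R.
\]
For classically independent rows, Hin\v{c}in identified the possible limits and Gnedenko found the conditions for convergence \cite{GK}. The theory for free rows began with Voiculescu's central limit theorem \cite{V}. Bercovici and Pata \cite{BP} discovered that, for identically distributed rows, the free and classical sums converge under the same conditions. Chistyakov and G\"otze \cite{CG} proved this for all infinitesimal arrays, and Bercovici and Wang \cite{BW} gave a proof which avoids subordination. For rows which are merely independent, one has moment inequalities \cite{JX} and central limit theorems which express the limit in terms of infinitely many mixed moments, one for each pair partition \cite{BS}.

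We determine how much freeness the free limit theorem requires. Our main result (Theorem \ref{thm:main}) is that the theorem of \cite{CG} remains true, in both directions, for infinitesimal arrays whose rows are independent and \emph{fourwise} free. It follows that a process which is continuous in measure, and whose increments are independent and fourwise free, has free increments. The number four is optimal. Among arrays with independent rows which satisfy Gnedenko's conditions, threewise freeness is insufficient for every limit with a semicircular component, while pairwise freeness is sufficient for every other limit (Theorem \ref{thm:sharp}). Independence cannot be omitted, even if the rows are $r$-wise free for a large fixed $r$.

Two further results assume no freeness. If the normalized partial sums of an independent, identically distributed sequence have a nondegenerate limit, then the common distribution is in the classical domain of attraction of a stable law (Theorem \ref{thm:doa}). Thus one half of the identity between domains of attraction found in \cite{BP} holds for every form of independence in a tracial algebra. For infinitesimal arrays of positive independent variables which satisfy Gnedenko's conditions with $c_n=0$, we give a necessary and sufficient condition for the limit to be the free one (Theorem \ref{thm:pos}).

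No transform linearizes the sums considered here. However, the function $z^2[G(z)-1/z]$, used in \cite{BP,BW} to approximate the Voiculescu transform, turns out to be approximately additive for all independent variables. The balance between its real and imaginary parts, exploited in \cite{CG,BW}, then rules out cancellation among the summands. The limit is identified by bounding the contribution of every crossing partition by a single quantity. For Gaussian matrices, bounds of this kind are due to Tropp \cite{T} and to Bandeira, Boedihardjo and van Handel \cite{BBH}; see also \cite{BKNPW}. The parameters in \cite{T,BBH} are suprema or operator norms. Ours is a Schatten norm, whose fourth power is a sum of mixed moments of at most four variables.

Section 2 recalls the known limit theorems and establishes approximate additivity. The main result is proved in Section 3, and its hypotheses are examined in Section 4. Sections 5 and 6 deal with domains of attraction and with positive summands.

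\section{Preliminaries}

We write $\|T\|$ for the operator norm and $\|T\|_p=\tau(|T|^p)^{1/p}$. The letter $C$ denotes constants whose value may change. Our calculations take place in the $*$-algebra of operators affiliated with $M$; see \cite{BV}. Let $\rk T$ be the trace of the range projection of $T$. This rank is subadditive, it does not increase when $T$ is multiplied by another operator, and $\|T\|_1\le\|T\|\rk T$ for bounded $T$. In particular, random variables $X,Y$ satisfy
\begin{equation}\label{eq:rank}
\|(z-X)^{-1}-(z-Y)^{-1}\|_1\le\frac{2}{|\Im z|}\rk(X-Y),\qquad z\notin\R.
\end{equation}

The following facts are from \cite{BV}. For a probability measure $\mu$, set $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$ and $F_\mu=1/G_\mu$. The Voiculescu transform $\phi_\mu(z)=F_\mu^{-1}(z)-z$, defined in a truncated cone of the upper half-plane, determines $\mu$, and $\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$. The image of $\mu$ under $t\mapsto bt+d$, $b>0$, has transform $b\phi_\mu(z/b)+d$. Free convolution is weakly continuous. The $\boxplus$-infinitely divisible measures $\nu_\boxplus^{\gamma,\sigma}$ are parametrized by a real number $\gamma$ and a finite positive measure $\sigma$, the corresponding transform being
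\[
\phi^{\gamma,\sigma}(z)=\gamma+\int_\R\frac{1+tz}{z-t}\,d\sigma(t),\qquad\Im z>0.
\]
The semicircular component of $\nu_\boxplus^{\gamma,\sigma}$ has variance $\sigma(\{0\})$. We write $\nu_*^{\gamma,\sigma}$ for the classical infinitely divisible measure with L\'evy--Hin\v{c}in pair $(\gamma,\sigma)$.

Consider an infinitesimal array, where the algebra may depend on the row, and real constants $c_n$. Put $a_{nk}=\int_{|t|<1}t\,d\mu_{nk}(t)$, let $\overline\mu_{nk}$ be the distribution of $X_{nk}-a_{nk}$, and define
\[
\gamma_n=c_n+\sum_k\left[a_{nk}+\int_\R\frac{t}{1+t^2}\,d\overline\mu_{nk}(t)\right],\qquad
d\sigma_n(t)=\sum_k\frac{t^2}{1+t^2}\,d\overline\mu_{nk}(t).
\]
\emph{Gnedenko's conditions} state that $\gamma_n\to\gamma$ and $\sigma_n\to\sigma$ weakly. We abbreviate them as $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$. Since $\max_k|a_{nk}|\to0$, for each $\varepsilon>0$ and large $n$ we have
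\begin{equation}\label{eq:tail}
\sum_k\mu_{nk}(\{|t|\ge2\varepsilon\})\le(1+\varepsilon^{-2})\,\sigma_n(\{|t|\ge\varepsilon\}).
\end{equation}

\begin{thm}[\cite{GK,CG}; see also \cite{BW}]\label{thm:known}
For an infinitesimal array, every weak limit of $\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n}$ is of the form $\nu_*^{\gamma,\sigma}$. These measures converge to $\nu_*^{\gamma,\sigma}$ if and only if $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$, and this happens if and only if $\mu_{n1}\boxplus\cdots\boxplus\mu_{nk_n}\boxplus\delta_{c_n}$ converges to $\nu_\boxplus^{\gamma,\sigma}$.
\end{thm}

For a random variable $X$ with distribution $\mu$, define
\[
f(X)=iG_\mu(i)-1=\tau\big((1+iX)^{-1}-1\big)=-\int_\R\frac{t^2+it}{1+t^2}\,d\mu(t).
\]
The normal operator $u=(1+iX)^{-1}-1$ satisfies $u^*u=-\Re u$, so
\begin{equation}\label{eq:u}
|f(X)|^2\le\|u\|_2^2=-\Re f(X)\le|f(X)|.
\end{equation}
Hence a sequence $\{S_n\}$ is tight (that is, its distributions are) if and only if $\limsup_n|f(S_n/y)|\to0$ as $y\to\infty$. Lemma 3.1 of \cite{BW}, with $y=1$, states that $|\Im f(X_{nk}-a_{nk})|\le9|\Re f(X_{nk}-a_{nk})|$ for any infinitesimal array, large $n$, and all $k$. Thus
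\begin{equation}\label{eq:sector}
|f(X_{nk}-a_{nk})|\le-10\,\Re f(X_{nk}-a_{nk}).
\end{equation}

The next lemma replaces the additivity of the Voiculescu transform.

\begin{lem}\label{lem:two}
If $X$ and $Y$ are independent, then
\[
|f(X+Y)-f(X)-f(Y)|\le21\,|f(X)|\,|f(Y)|.
\]
\end{lem}

\begin{proof}
Write $A=(1+iX)^{-1}=1+u$, $B=(1+iY)^{-1}=1+v$, $w=uv$, and $\delta=|f(X)||f(Y)|$. By independence and \eqref{eq:u}, both $\|uv\|_2^2$ and $\|vu\|_2^2$ equal $\|u\|_2^2\|v\|_2^2\le\delta$. We have $A(1+iX+iY)B=1-w$. Therefore $1-w$ has an affiliated inverse, and
\[
R=(1+iX+iY)^{-1}=B(1-w)^{-1}A.
\]
Let $e$ be the spectral projection of $|w|$ for $(1/2,\infty)$, and set $w_0=w(1-e)$ and $R_0=B(1-w_0)^{-1}A$. Then $\tau(e)\le4\delta$ and $\|w_0\|\le1/2$. The operator $R-R_0$ has norm at most $3$ and rank at most $\tau(e)$, so $\|R-R_0\|_1\le12\delta$. Next,
\[
(1-w_0)^{-1}=1+w-we+w_0^2(1-w_0)^{-1},
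\]
and each of the last two terms has $L^1$ norm at most $2\delta$. Consequently
\[
|\tau(R)-\tau(BA)-\tau(BwA)|\le16\delta.
\]
Finally, $\tau(BA)=(1+f(X))(1+f(Y))$, while
\[
\tau(BwA)=\tau(u)\tau(v)+\tau(u)\tau(v^2)+\tau(u^2)\tau(v)+\tau(vuvu)
\]
is a sum of four terms of modulus at most $\delta$.
\end{proof}

The second part of the following lemma uses \eqref{eq:sector} in the manner of \cite[Lemma 2.4]{BW}. We set $\varepsilon_0=10^{-5}$.

\begin{lem}\label{lem:iter}
Let $T_0=c\in\R$ and $T_k=T_{k-1}+Z_k$ for $1\le k\le m$, where $Z_k$ and $T_{k-1}$ are independent. Put $f_k=f(Z_k)$ and $A=|c|+\sum_k|f_k|$.
\begin{enumerate}
\item If $A\le1$, then $|f(T_m)+ic-\sum_kf_k|\le CA^2$, with an absolute constant $C$.
\item If $|f(T_m)|\le\varepsilon_0$ and $|f_k|\le\min\{\varepsilon_0,-10\,\Re f_k\}$ for all $k$, then $A\le62|f(T_m)|$.
\end{enumerate}
\end{lem}

\begin{proof}
Set $g_k=f(T_k)$. By Lemma \ref{lem:two},
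\begin{equation}\label{eq:step}
g_k-g_{k-1}=f_k(1+\theta_k),\qquad|\theta_k|\le21|g_{k-1}|.
\end{equation}
Thus $1+21|g_k|\le(1+21|g_{k-1}|)(1+21|f_k|)$. Since $|g_0|\le|c|$, we get $21|g_k|\le e^{21A}-1$. Part (1) follows by summing \eqref{eq:step} and using $|g_0+ic|\le c^2$.

For (2), let $\varepsilon=|g_m|$, and note that \eqref{eq:step} gives $|g_{j-1}|\le2|g_j|+2\varepsilon_0$. Assume that $k\ge1$ and $|g_j|\le41\varepsilon$ for $k\le j\le m$, as is true for $k=m$. For these $j$ we have $|\theta_j|\le21\cdot84\,\varepsilon_0\le1/20$, and hence $\Re(g_j-g_{j-1})\le-|f_j|/20$. Since $\Re g_{k-1}\le0$,
\[
\sum_{j=k}^m|f_j|\le20\,\Re(g_{k-1}-g_m)\le20\varepsilon.
\]
Now \eqref{eq:step} yields $|g_{k-1}|\le41\varepsilon$. By downward induction, $\sum_j|f_j|\le20\varepsilon$ and $|c|(1+c^2)^{-1/2}=|g_0|\le41\varepsilon$. The last inequality implies $|c|\le42\varepsilon$.
\end{proof}

\begin{prop}\label{prop:tight}
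Consider an infinitesimal array in which $X_{nk}$ is independent of $X_{n1}+\cdots+X_{n,k-1}$ for all $n$ and $k$.
\begin{enumerate}
\item The sequence $\{S_n\}$ is tight if and only if $\{\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n}\}$ is tight. In this case, every subsequence of $\{(\gamma_n,\sigma_n)\}$ has a convergent subsequence.
\item If $S_n$ converges in distribution to $Z$ and $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$, then
\[
\left|f(Z/y)-\frac{\phi^{\gamma,\sigma}(iy)}{iy}\right|\le C|f(Z/y)|^2
\]
for every $y>0$ such that $|f(Z/y)|<\varepsilon_0$. The constant $C$ is absolute.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $y>0$, and let $a_{nk}^y,\gamma_n^y,\sigma_n^y$ be the quantities associated with the array $\{X_{nk}/y\}$ and the constants $c_n/y$. We apply Lemma \ref{lem:iter} with $Z_k=X_{nk}/y-a_{nk}^y$ and $c=c_n/y+\sum_ka_{nk}^y$. By \eqref{eq:sector}, if $n$ is large and $|f(S_n/y)|\le\varepsilon_0$, then $A\le62|f(S_n/y)|$. The number $A$ depends only on $c_n$ and the measures $\mu_{nk}$. If $S_n'$ is formed from a second array with the same distributions and the same independence property, Lemma \ref{lem:iter}(1) therefore gives $|f(S_n'/y)|\le C|f(S_n/y)|$. So $\{S_n'\}$ is tight whenever $\{S_n\}$ is. Either array can be taken to be classically independent, and (1) follows with the help of Theorem \ref{thm:known}.

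For (2), observe that $-ic+\sum_kf_k=-i\gamma_n^y-\sigma_n^y(\R)$. Hence, for large $n$,
\[
|f(S_n/y)+i\gamma_n^y+\sigma_n^y(\R)|\le C|f(S_n/y)|^2.
\]
By Theorem \ref{thm:known}, $(\gamma_n^y,\sigma_n^y)$ converges to the pair with transform $\phi^{\gamma,\sigma}(yz)/y$. Evaluating at $z=i$, we find that $\gamma_n^y-i\sigma_n^y(\R)\to\phi^{\gamma,\sigma}(iy)/y$, and (2) follows.
\end{proof}

\section{Proof of the Main Result}

In the next three lemmas, $X_1,\dots,X_d$ are independent, and no constant depends on $d$. A \emph{family} is a tuple $x=(x_1,\dots,x_d)$, where $x_k$ is a bounded real Borel function of $X_k$. It is \emph{centered} if $\tau(x_k)=0$ for all $k$. Families are added and multiplied entrywise. We set
\[
|x|=\Big(\sum_k\tau(x_k^2)\Big)^{1/2},\qquad N(x)=\max\{|x|,\|x_1\|,\dots,\|x_d\|\}.
\]
A \emph{sign sequence} is a sequence $(\epsilon_k)$ of classically independent symmetric signs, and $\E$ denotes expectation over the signs.

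\begin{lem}\label{lem:mom}
If $N(x)\le1$, then $\E\,\tau(\exp(\pm\sum_k\epsilon_kx_k))\le e$. If $x$ is also centered, then $\tau(\exp(\pm\sum_kx_k))\le e$. In particular, the moments of order $p$ of these sums are bounded by constants depending only on $p$.
\end{lem}

\begin{proof}
The Golden--Thompson inequality $\tau(e^{a+b})\le\tau(e^ae^b)$ holds for selfadjoint $a,b\in M$ \cite{R}. Together with independence, it gives
\[
\tau\Big(\exp\sum_k\epsilon_kx_k\Big)\le\prod_k\tau(e^{\epsilon_kx_k})\le\prod_k\big(1+\epsilon_k\tau(x_k)+\tau(x_k^2)\big)
\]
for every choice of signs. Both estimates follow.
\end{proof}

Given families $x$ and $y$, define a $d\times d$ matrix over $M$ by
\[
\Theta(x,y)=\sum_{k\ne l}x_ky_l\otimes e_{lk}.
\]
Here the $e_{lk}$ are matrix units; note the reversed order of the indices. Norms of matrices are computed with $\tau\otimes\Tr$, where $\Tr$ is not normalized. We have $\Theta(x,y)^*=\Theta(y,x)$ and
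\begin{equation}\label{eq:theta}
\|\Theta(x,y)\|_4^4=\sum_{l,l'}\Big\|\sum_{k\ne l,l'}x_ky_ly_{l'}x_k\Big\|_2^2.
\end{equation}
The quantity which controls all crossings is
\begin{equation}\label{eq:delta}
\Delta(x)=\|\Theta(x,x)\|_4^4=\sum_{\{k,k'\}\cap\{l,l'\}=\varnothing}\tau(x_kx_lx_{l'}x_kx_{k'}x_{l'}x_lx_{k'}).
\end{equation}

\begin{lem}\label{lem:theta}
Let $x,y,w,w'$ be families, with $N(w)\le1$ and $N(w')\le1$.
\begin{enumerate}
\item Both $\|\Theta(wx,y)\|_4^4$ and $\|\Theta(x,wy)\|_4^4$ are at most $2\|\Theta(x,y)\|_4^4$.
\item $\|\Theta(wx,w'y)\|_4^4\le4\sum_{k\ne l}\|x_ky_l\|_4^4$.
\item If $N(x),N(y)\le1$, then $\|\Theta(x,y)\|_4^4\le C\min\{|x|,|y|\}$.
\item If $X_1,\dots,X_d$ are fourwise free, $x$ is centered, and $N(x)\le1$, then $\Delta(x)\le4\max_k\tau(x_k^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $l,l'$, and put $B_k=x_ky_ly_{l'}x_k$ for $k\ne l,l'$. For two distinct such indices $k,k'$, independence implies that
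\begin{align*}
|\tau((w_{k'}B_{k'}w_{k'})^*w_kB_kw_k)|&\le\|B_{k'}^*w_{k'}w_k\|_2\,\|B_kw_kw_{k'}\|_2\\
&\le\|B_{k'}\|_2\|w_k\|_2\,\|B_k\|_2\|w_{k'}\|_2.
\end{align*}
By the Schwarz inequality, $\|\sum_kw_kB_kw_k\|_2^2\le2\sum_k\|B_k\|_2^2$. Let $x^{(k)}$ be the family obtained from $x$ by replacing all entries except $x_k$ by zero. Summing over $l,l'$ and using \eqref{eq:theta}, we obtain
\begin{equation}\label{eq:col}
\|\Theta(wx,y)\|_4^4\le2\sum_k\|\Theta(x^{(k)},y)\|_4^4.
\end{equation}
The matrices $\Theta_k=\Theta(x^{(k)},y)$ are the columns of $\Theta=\Theta(x,y)$. Hence $\Theta\Theta^*$ is the sum of the positive operators $\Theta_k\Theta_k^*$, and $\sum_k\|\Theta_k\Theta_k^*\|_2^2\le\|\Theta\Theta^*\|_2^2$. This proves the first bound in (1), and the second follows by taking adjoints. For (2), apply \eqref{eq:col} to $\Theta(wx,w'y)$, and then to each $\Theta(x^{(k)},w'y)^*=\Theta(w'y,x^{(k)})$.

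For (3), let $\widetilde\Theta$ be $\Theta(x,y)$ with the diagonal entries $x_ky_k$ included. Using four independent sign sequences, form two copies $P,P'$ of $\sum\epsilon_kx_k$ and two copies $Q,Q'$ of $\sum\epsilon_ky_k$. Then
\[
\|\widetilde\Theta\|_4^4=\E\,\tau(PQQ'PP'Q'QP')\le C\big(\E\,\tau(P^2)\big)^{1/2}=C|x|
\]
by H\"older's inequality and Lemma \ref{lem:mom}. The diagonal satisfies $\sum_k\|x_ky_k\|_4^4\le|x|$. The triangle inequality and symmetry give (3).

For (4), put $s_k=\tau(x_k^2)$. A term of \eqref{eq:delta} with four distinct indices is the trace of an alternating product of centered free elements, so it vanishes. If $k=k'$ and $l\ne l'$, we write $x_k^2=s_k+(x_k^2-s_k)$ and find that the term is
\[
\tau(x_k^2x_lx_{l'}x_k^2x_{l'}x_l)=s_k^2s_ls_{l'}.
\]
Similarly, the term equals $s_l^2s_ks_{k'}$ if $l=l'$ and $k\ne k'$. The remaining terms are
\[
\tau(x_k^2x_l^2x_k^2x_l^2)=\tau(x_k^4)s_l^2+s_k^2\tau(x_l^4)-s_k^2s_l^2\le s_ks_l^2+s_k^2s_l.
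\]
Since $\sum_ks_k\le1$, the total is at most $4\max_ks_k$.
\end{proof}

Given sets $I_1,\dots,I_m\subset\{1,\dots,d\}$, we expand
\begin{equation}\label{eq:expand}
\tau\Big(\prod_{j=1}^m\sum_{k\in I_j}x_k\Big)=\sum_\pi T_\pi.
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,m\}$, and $T_\pi$ is the sum of $\tau(x_{k_1}\cdots x_{k_m})$ over those $k_j\in I_j$ for which $k_i=k_j$ exactly when $i,j$ are in the same block of $\pi$. Recall that $\pi$ is \emph{crossing} if there are $i<j<i'<j'$ with $i,i'$ in one block and $j,j'$ in another. The use of auxiliary variables to tie indices together in the next proof follows Pisier \cite{P}.

\begin{lem}\label{lem:cross}
Let $x$ be centered, with $N(x)\le1$. If $\pi$ is noncrossing, then $T_\pi$ is determined by the sets $I_j$ and the individual distributions of the $x_k$. If $\pi$ is crossing, then $|T_\pi|\le C_m\Delta(x)^{1/4}$, where $C_m$ depends only on $m$.
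\end{lem}

\begin{proof}
A noncrossing partition has a block which is an interval. This block factors out of the trace by independence, and the first assertion follows by induction.

Let $\pi$ be crossing, with $r$ blocks. Color the indices $1,\dots,d$ independently and uniformly by the blocks of $\pi$, and let $K_V$ consist of the indices of color $V$ which lie in $\bigcap_{j\in V}I_j$. Let $T$ be the sum of $\tau(x_{k_1}\cdots x_{k_m})$ over all ways of assigning one index from $K_V$ to each block $V$. The mean of $T$ over the colorings is $r^{-r}T_\pi$. It thus suffices to bound $T$ for fixed, pairwise disjoint sets $K_V$.

We simplify the word by two operations. Cyclically adjacent letters from one block are merged into a power. A block $V$ which is represented by a single letter $x_k^a$ is removed; by independence this produces the factor $\sum_{k\in K_V}\tau(x_k^a)$, of modulus at most $1$. Neither operation destroys a crossing. We may therefore assume that the word has the form $x_{k_1}^{a_1}\cdots x_{k_m}^{a_m}$ with $a_j\ge1$, that every block has at least two positions, and that cyclically adjacent positions are in different blocks.

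Choose two positions from one block $V$ which are as close as possible. After a rotation, they are $1$ and $q\ge3$. The block $W$ containing position $2$ has another position $s$, and $s>q$ by minimality. Select a root position in each block, the roots of $V$ and $W$ being $q$ and $s$. Attach independent sign sequences $\epsilon^{(j)}$ to the positions $j\ge3$ which are not roots. To a root $j$ attach the product $\epsilon^{(j)}$ of the sequences attached within its block. For $j\notin\{1,2,q,s\}$, the sequence $\epsilon^{(j)}$ is a sign sequence, and we set
\[
Y_j=\sum_{k\in K_{V(j)}}\epsilon_k^{(j)}x_k^{a_j},
\]
where $V(j)$ is the block containing $j$. Let $U$, $U'$, $U''$ be the ordered products of the $Y_j$ over $2<j<q$, $q<j<s$, and $s<j\le m$, respectively. Averaging over $\epsilon^{(j)}$ forces the index at position $j$ to equal the index at its root. Therefore
\begin{align*}
T&=\E\sum_{k\in K_V,\,l\in K_W}\epsilon_k^{(q)}\epsilon_l^{(s)}\,\tau(x_k^{a_1}x_l^{a_2}Ux_k^{a_q}U'x_l^{a_s}U'')\\
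&=\E\,(\tau\otimes\Tr)\big(\Theta'P(U'\otimes e_{11})Q\big),
\end{align*}
where $\Theta'$ is the part of $\Theta(x^{a_1},x^{a_2})$ with rows in $K_W$ and columns in $K_V$, and
\[
P=\sum_{k\in K_V}\epsilon_k^{(q)}Ux_k^{a_q}\otimes e_{k1},\qquad Q=\sum_{l\in K_W}\epsilon_l^{(s)}x_l^{a_s}U''\otimes e_{1l}.
\]
H\"older's inequality gives
\[
|T|\le\|\Theta'\|_4\,\E\big(\|P\|_4\|U'\|_4\|Q\|_4\big),
\]
and $\|\Theta'\|_4^4\le4\Delta(x)$ by Lemma \ref{lem:theta}(1). Let $Y=\sum_{k\in K_V}\epsilon_kx_k^{a_q}$, with a new sign sequence $\epsilon$. Then $P^*P$ is the average of $YU^*UY\otimes e_{11}$ over $\epsilon$, so $\E\|P\|_4^4\le\E\|UY\|_4^4$. By H\"older's inequality and Lemma \ref{lem:mom}, this is bounded in terms of $m$. The same holds for $\E\|Q\|_4^4$ and $\E\|U'\|_4^4$, and the lemma follows.
\end{proof}

We return to arrays. For $L\ge1$, let $h_L(t)=\max\{-L,\min\{t,L\}\}$, and define centered families $x_n^L$ and numbers $\Delta_n$ by
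\[
x_{nk}^L=h_L(X_{nk})-\tau(h_L(X_{nk})),\qquad\Delta_n=\Delta(x_n^1).
\]
Infinitesimality implies $\max_k\|x_{nk}^L\|_2\to0$. Also,
\[
|x_n^L|^2\le\sum_k\int_\R(h_L(t)-h_L(a_{nk}))^2\,d\mu_{nk}(t)\le(1+4L^2)\,\sigma_n(\R).
\]
So $N(x_n^L)$ is bounded in $n$ whenever $\sigma_n(\R)$ is. If in addition the rows are independent and fourwise free, Lemma \ref{lem:theta}(4) shows that $\Delta(x_n^L)\to0$ for each $L$.

\begin{prop}\label{prop:inv}
Let $\{X_{nk}\}$ be an infinitesimal array with independent rows, such that $\{\sigma_n\}$ is bounded and tight, and $\Delta_n\to0$. Let $\{X_{nk}'\}$ be an array with free rows and the same distributions $\mu_{nk}$. Given sets $I_{nj}\subset\{1,\dots,k_n\}$ and real numbers $c_{nj}$, $1\le j\le m$, put
\[
S_{nj}=c_{nj}+\sum_{k\in I_{nj}}X_{nk},\qquad S_{nj}'=c_{nj}+\sum_{k\in I_{nj}}X_{nk}'.
\]
Then, for all $\chi_1,\dots,\chi_m\in C_0(\R)$,
\[
\lim_{n\to\infty}\big[\tau(\chi_1(S_{n1})\cdots\chi_m(S_{nm}))-\tau(\chi_1(S_{n1}')\cdots\chi_m(S_{nm}'))\big]=0.
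\]
\end{prop}

\begin{proof}
The functions $(z-t)^{-1}$, $z\notin\R$, span a dense subspace of $C_0(\R)$, so we may take $\chi_j(t)=(z_j-t)^{-1}$. Applying $h_L$ to every entry of the arrays changes $S_{nj}$ and $S_{nj}'$ by operators of rank at most $\sum_k\mu_{nk}(\{|t|>L\})$. By \eqref{eq:rank}, \eqref{eq:tail} and tightness, it suffices to prove the conclusion for the truncated sums, with $L$ fixed.

We first check that $\Delta(x_n^L)\to0$. For large $n$ we have $|x_{nk}^1|\ge1/2$ on the spectral subspace where $|X_{nk}|>1$. Hence
\[
x_n^L=x_n^1+w_nx_n^1-\alpha_n,
\]
where $|w_{nk}|\le2L\,1_{\{|X_{nk}|>1\}}$, and the $\alpha_{nk}$ are scalars with $|\alpha_{nk}|\le L\mu_{nk}(\{|t|>1\})$. By \eqref{eq:tail} and infinitesimality, $N(w_n)$ is bounded and $|\alpha_n|\to0$. The claim follows from the bilinearity of $\Theta$ and parts (1) and (3) of Lemma \ref{lem:theta}. As noted above, the same claim holds for the free array.

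Let $Y_{nj}=\sum_{k\in I_{nj}}x_{nk}^L$, and define $Y_{nj}'$ likewise. By \eqref{eq:expand} and Lemma \ref{lem:cross}, each mixed moment of the $Y_{nj}$ differs from that of the $Y_{nj}'$ by $o(1)$. In other words, every Taylor coefficient at zero of the entire function
\[
D_n(t_1,\dots,t_m)=\tau(e^{it_1Y_{n1}}\cdots e^{it_mY_{nm}})-\tau(e^{it_1Y_{n1}'}\cdots e^{it_mY_{nm}'})
\]
tends to zero. If $B>0$ is a bound for $N(x_n^L)$, then Lemma \ref{lem:mom} and H\"older's inequality show that the $D_n$ are uniformly bounded on the domain $\max_j|\Im t_j|<1/(mB)$. By Montel's theorem, $D_n\to0$ on $\R^m$. The truncated sums are $Y_{nj}+d_{nj}$ and $Y_{nj}'+d_{nj}$, with the same constants $d_{nj}$. Moreover,
\[
(z_j-d_{nj}-y)^{-1}=\int_\R e^{ity}\omega_{nj}(t)\,dt,\qquad y\in\R,
\]
where $|\omega_{nj}(t)|\le e^{-|t\Im z_j|}$. Dominated convergence completes the proof.
\end{proof}

\begin{thm}\label{thm:main}
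Let $\{X_{nk}\}$ be an infinitesimal array whose rows are independent and fourwise free, and let $c_n\in\R$. Every limit distribution of $S_n=c_n+\sum_kX_{nk}$ is $\boxplus$-infinitely divisible. For each pair $(\gamma,\sigma)$, the following are equivalent:
\begin{enumerate}
\item $S_n$ converges in distribution to $\nu_\boxplus^{\gamma,\sigma}$;
\item $\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n}$ converges weakly to $\nu_*^{\gamma,\sigma}$;
\item $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$.
\end{enumerate}
\end{thm}

\begin{proof}
Conditions (2) and (3) are equivalent by Theorem \ref{thm:known}. Assume (3). Then $\Delta_n\to0$ by Lemma \ref{lem:theta}(4). Proposition \ref{prop:inv} with $m=1$ and Theorem \ref{thm:known} show that $\tau(\chi(S_n))\to\int\chi\,d\nu_\boxplus^{\gamma,\sigma}$ for all $\chi\in C_0(\R)$. This is (1).

Conversely, suppose that $S_n$ converges in distribution to some probability measure $\nu$. By Proposition \ref{prop:tight}, every subsequence of $\{(\gamma_n,\sigma_n)\}$ has a subsequence with a limit $(\gamma',\sigma')$. The implication just proved gives $\nu=\nu_\boxplus^{\gamma',\sigma'}$. Thus $\nu$ is $\boxplus$-infinitely divisible, and all subsequential limits equal the pair of $\nu$. This proves the first assertion, and also that (1) implies (3).
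\end{proof}

Independence is automatic when each row is part of an infinite exchangeable sequence $X_1,X_2,\dots$ of pairwise free variables. Indeed, let $h(X_1)$ be bounded and centered, and let $b$ be a product of bounded functions of $X_2,\dots,X_d$. Then $\tau(h(X_1)b)$ is unchanged if $h(X_1)$ is replaced by the average of $h(X_{d+1}),\dots,h(X_{d+j})$, and this average tends to zero in $L^2$.

\begin{cor}\label{cor:proc}
Let $(Z_t)_{0\le t\le1}$ be random variables depending continuously in measure on $t$. If the increments over every partition of $[0,1]$ are independent and fourwise free, then they are free.
\end{cor}

\begin{proof}
Let $D_1,\dots,D_r$ be the increments over a given partition. The increments over refinements with mesh tending to zero form an infinitesimal array, whose row sums all equal $Z_1-Z_0$. By Theorem \ref{thm:main}, $\sigma_n$ converges, and therefore $\Delta_n\to0$. By Proposition \ref{prop:inv}, the joint moments of the operators $\chi(D_j)$, $\chi\in C_0(\R)$, are limits of the corresponding moments for free variables $D_{n1}',\dots,D_{nr}'$. The relations defining freeness pass to this limit.
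\end{proof}

\section{Optimality of the Hypotheses}

In the absence of a semicircular component, $\Delta_n$ is controlled by pairs. For $\varepsilon>0$, let $p_{nk}=1_{\{|X_{nk}|>\varepsilon\}}$, and consider the condition
\begin{equation}\label{eq:pair}
\lim_{n\to\infty}\sum_{k\ne l}\tau(p_{nk}p_{nl}p_{nk}p_{nl})=0\qquad\text{for every }\varepsilon>0.
\end{equation}
The terms of this sum are equal to $\|p_{nk}p_{nl}\|_4^4$.

\begin{lem}\label{lem:pair}
Assume that an infinitesimal array with independent rows satisfies \eqref{eq:pair}, and that $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$ with $\sigma(\{0\})=0$. Then $\Delta_n\to0$, and $S_n$ converges in distribution to $\nu_\boxplus^{\gamma,\sigma}$.
\end{lem}

\begin{proof}
Fix $\varepsilon<1/2$ and write $x_n^1=x_n^1p_n+r_n$. By Lemma \ref{lem:theta}(2) and \eqref{eq:pair}, $\|\Theta(x_n^1p_n,x_n^1p_n)\|_4\to0$. Since $|\tau(h_1(X_{nk}))-a_{nk}|\le\mu_{nk}(\{|t|\ge1\})$, we have
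\begin{align*}
|r_n|^2&\le2\sum_k\int_{|t|\le\varepsilon}(t-a_{nk})^2\,d\mu_{nk}(t)+2\sum_k\mu_{nk}(\{|t|\ge1\})^2\\
&\le4\sigma_n([-2\varepsilon,2\varepsilon])+o(1).
\end{align*}
Both $N(r_n)$ and $N(x_n^1p_n)$ are at most $N(x_n^1)$. Lemma \ref{lem:theta}(3) therefore gives $\limsup_n\Delta_n\le C\sigma([-2\varepsilon,2\varepsilon])^{1/2}$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$, and then apply Proposition \ref{prop:inv} and Theorem \ref{thm:known}.
\end{proof}

\begin{thm}\label{thm:sharp}
Fix $(\gamma,\sigma)$, and consider infinitesimal arrays with independent rows such that $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$.
\begin{enumerate}
\item If $\sigma(\{0\})=0$, then $S_n$ converges in distribution to $\nu_\boxplus^{\gamma,\sigma}$ for every such array with pairwise free rows.
\item If $\sigma(\{0\})>0$, there is such an array with threewise free rows for which $S_n$ converges in distribution to a measure other than $\nu_\boxplus^{\gamma,\sigma}$.
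\end{enumerate}
\end{thm}

\begin{proof}
Free projections $p,q$ satisfy $\tau(pqpq)\le\tau(p)\tau(q)(\tau(p)+\tau(q))$. By \eqref{eq:tail} and infinitesimality, pairwise freeness implies \eqref{eq:pair}. Thus (1) follows from Lemma \ref{lem:pair}.

For (2), assume first that $(\gamma,\sigma)=(0,\delta_0)$. Let $\Gamma_A$ and $\Gamma_B$ be free products of $n$ groups of order two, with generators $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Let $\Lambda_A$ and $\Lambda_B$ be their subgroups of words of even length. Denote by $\Gamma$ the quotient of $\Gamma_A*\Gamma_B$ in which $\Lambda_A$ commutes with $\Lambda_B$. In terms of amalgamated free products,
\[
\Gamma=H*_{\Lambda_B}\Gamma_B,\qquad H=\Gamma_A*_{\Lambda_A}(\Lambda_A\times\Lambda_B).
\]
The $n$th row consists of the $2n$ generators divided by $\sqrt{2n}$, in the von Neumann algebra of $\Gamma$, and $c_n=0$. Clearly $(\gamma_n,\sigma_n)\to(0,\delta_0)$. The natural homomorphism $\Gamma\to(\mathbb Z/2\mathbb Z)^{2n}$ shows that no generator is in the subgroup generated by the others, so the row is independent. We have $\Gamma_A\cap\Lambda_B=\{1\}$ in $H$, and $b_l\notin\Lambda_B$. By the normal form theorem for amalgamated products, $\Gamma_A$ and $\{1,b_l\}$ are free in $\Gamma$. By symmetry, so are $\Gamma_B$ and $\{1,a_k\}$. Hence the row is threewise free.

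The number $(2n)^4\tau(S_n^8)$ counts the words of length eight which are trivial in $\Gamma$. Of these, $(14+o(1))(2n)^4$ are already trivial in $\Gamma_A*\Gamma_B$. There are at least $n^2(n-1)^2$ others, namely
\[
a_ia_jb_kb_la_ja_ib_lb_k,\qquad i\ne j,\ k\ne l.
\]
By Lemma \ref{lem:mom}, a subsequence of $\{S_n\}$ converges in distribution and in moments to a measure $\omega$. The eighth moment of $\omega$ is at least $14+1/16$, while that of the standard semicircle law is $14$. We keep only this subsequence of rows.

In general, let $v=\sigma(\{0\})$ and $\sigma'=\sigma-v\delta_0$. Multiply the above row by $\sqrt v$, and adjoin $n$ variables with distribution $\nu_\boxplus^{\gamma/n,\sigma'/n}$, free from each other and from the algebra of $\Gamma$. The new row is threewise free. It is also independent: each new variable is free from all the rest, and a reduced word containing a centered function of a new variable is orthogonal to the algebra of $\Gamma$. By Theorem \ref{thm:known}, $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$. The sums converge to $\omega_v\boxplus\nu_\boxplus^{\gamma,\sigma'}$, where $\omega_v$ is the dilation of $\omega$ by $\sqrt v$. This measure is not $\nu_\boxplus^{\gamma,\sigma}$, because $\phi_{\omega_v}(z)$ is not the function $v/z$.
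\end{proof}

Next we show that independence is needed. The corresponding classical fact is due to Pruss \cite{Pr}.

\begin{prop}
For every $r$ there is an infinitesimal array with $r$-wise free rows such that $(\gamma_n,\sigma_n)\to(0,\delta_0)$, and all the row sums have the same distribution, which is not the standard semicircle law.
\end{prop}

\begin{proof}
We may assume that $r\ge3$ is odd. Let $u_1,\dots,u_r$ be the generators of a free group, and let $u_0=(u_1\cdots u_r)^{-1}$. Any $r$ of these $r+1$ Haar unitaries are free. Choose a continuous real function $h$ on the circle, with $h(e^{i\theta})$ even in $\theta$ and decreasing on $[0,\pi]$, such that the variables $s_j=h(u_j)$ are standard semicircular. The Fourier coefficients $\hat h(q)$ are real, and $\hat h(1)>0$.

In the expansion of $\tau((s_0+\cdots+s_r)^{r+1})$, the words omitting some index have the same trace as for free variables. The other words contain each index once, and would have trace zero for free variables. Abelianization shows that a product of $u_0^{q_0},\dots,u_r^{q_r}$, in any order, is trivial only if $q_0=\cdots=q_r$. Approximating $h$ by its Fej\'er means, we see that the words in question have nonnegative trace, and that $\tau(s_0\cdots s_r)\ge\hat h(1)^{r+1}$. So $S=(s_0+\cdots+s_r)/\sqrt{r+1}$ is not standard semicircular.

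Now adjoin standard semicircular variables $t_{j2},\dots,t_{jn}$, $0\le j\le r$, free from each other and from the group. An orthogonal transformation of $(s_j,t_{j2},\dots,t_{jn})$ yields free standard semicircular variables $\xi_{j1},\dots,\xi_{jn}$ with sum $\sqrt n\,s_j$. The variables $\xi_{jk}/\sqrt{n(r+1)}$ are $r$-wise free, because any $r$ of them omit some value of $j$. Their sum is $S$.
\end{proof}

\section{Domains of Attraction}

The result of this section uses only Section 2, and so requires less than the independence of the whole sequence. A measure is nondegenerate if it is not a point mass.

\begin{thm}\label{thm:doa}
Let $X_1,X_2,\dots$ be random variables with a common distribution $\mu$, such that $X_{n+1}$ is independent of $X_1+\cdots+X_n$ for each $n$. Assume that
\[
S_n=\frac{X_1+\cdots+X_n-a_n}{b_n},\qquad a_n\in\R,\ b_n>0,
\]
converges in distribution to a nondegenerate measure $\nu$. Then $\mu$ is in the classical domain of attraction of a nondegenerate stable law, with the same scaling constants $b_n$.
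\end{thm}

\begin{proof}
We first show that $b_n\to\infty$. Otherwise $(X_1+\cdots+X_n-a_n)/n^{1/4}$ is tight along a subsequence, and by Proposition \ref{prop:tight} so are the corresponding classical sums. This is impossible, since $\mu$ is nondegenerate and thus $|\hat\mu(tn^{-1/4})|^n\to0$ for $t\ne0$. Hence the array $X_{nk}=X_k/b_n$, $1\le k\le n$, is infinitesimal. We take $c_n=-a_n/b_n$.

Let $Z$ have distribution $\nu$, and put
\[
g(y)=f(Z/y),\qquad V(y)=-\Re g(y)=\int_\R\frac{t^2}{y^2+t^2}\,d\nu(t).
\]
If $\nu$ has finite variance, we adjust $a_n$ so that its mean is zero. We claim that $|g(y)|^2=o(V(y))$ as $y\to\infty$. Only $\Im g$ needs attention. If the variance is finite, then $y\Im g(y)\to0$, while $y^2V(y)$ has a positive limit. If it is infinite, then $y^2V(y)\to\infty$, and the claim follows from
\[
|\Im g(y)|\le L/y+\nu(\{|t|>L\})^{1/2}V(y)^{1/2},\qquad L>0.
\]

Let $\mathcal K$ be the set of functions $\phi^{\gamma,\sigma}$, where $(\gamma,\sigma)$ is a subsequential limit of $(\gamma_n,\sigma_n)$. By Proposition \ref{prop:tight},
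\begin{equation}\label{eq:unif}
\frac{\phi(iy)}{iy}=g(y)+o(V(y))\qquad\text{as }y\to\infty,\text{ uniformly for }\phi\in\mathcal K.
\end{equation}
In particular, the decreasing functions
\[
W_\phi(y)=-\frac{\Im\phi(iy)}{y}=\int_\R\frac{1+t^2}{y^2+t^2}\,d\sigma(t)
\]
satisfy $W_\phi(y)/V(y)\to1$, uniformly for $\phi\in\mathcal K$. So $\sigma\ne0$ for every element of $\mathcal K$.

Fix $\phi\in\mathcal K$, a subsequence which produces it, and an integer $m\ge1$. Keep only $n'=\lfloor n/m\rfloor$ entries of the $n$th row, and multiply $c_n$ by $n'/n$. This multiplies $(\gamma_n,\sigma_n)$ by $n'/n$, so the resulting free convolutions converge to the measure with transform $\phi/m$. They are increasing affine images of the free convolutions associated with the rows $n'$ of the original array. Along a further subsequence, the latter converge to a measure with transform $\phi_m\in\mathcal K$. Both limits are nondegenerate. The convergence of types theorem provides $x_m>0$ and $d_m\in\R$ such that
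\begin{equation}\label{eq:types}
\frac{\phi(z)}{m}=\frac{\phi_m(x_mz)}{x_m}+d_m,\qquad\text{and hence}\qquad W_\phi(y)=mW_{\phi_m}(x_my).
\end{equation}
The functions $W_{\phi_m}$ are uniformly bounded below on bounded intervals, while $W_{\phi_m}(x_m)\to0$. Thus $x_m\to\infty$, and $mV(x_my)\to W_\phi(y)$ for every $y>0$. For monotone $V$, a positive finite limit of this form is necessarily a power \cite[Section VIII.8, Lemma 3]{F}. So $W_\phi(y)=\kappa y^{-\alpha}$ with $\kappa>0$, and $\alpha>0$ because $W_\phi$ vanishes at infinity. It follows that $V(y)\sim\kappa y^{-\alpha}$. Therefore $\kappa$ and $\alpha$ do not depend on $\phi$, and $r_m=m^{1/\alpha}/x_m\to1$.

By \eqref{eq:unif} and \eqref{eq:types},
\[
\phi(iy)-\phi(iy')=im\,[yg(x_my)-y'g(x_my')]+o(1)
\]
as $m\to\infty$, uniformly for $y,y'$ in compact subsets of $(0,\infty)$. Replacing $(y,y')$ by $(r_my,r_m)$, we obtain
\[
\phi(iy)-\phi(i)=\lim_{m\to\infty}im\,[yg(m^{1/\alpha}y)-g(m^{1/\alpha})].
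\]
The right side depends only on $\nu$, and so does $\Im\phi(i)=-\kappa$. Any two elements of $\mathcal K$ therefore differ by a real constant, so they have the same measure $\sigma$. By Proposition \ref{prop:tight}(1), $\sigma_n\to\sigma$. Replacing $a_n$ by $a_n+b_n\gamma_n$ makes $\gamma_n$ equal to zero. With this centering, the classical normalized sums converge to the nondegenerate measure $\nu_*^{0,\sigma}$, which is consequently stable.
\end{proof}

\section{Positive Summands}

For positive variables, the distribution of the sum alone reveals whether the array is asymptotically free. The convexity argument in the first half of the proof is an operator version of one used by Yaskov \cite{Y} for sample covariance matrices.

\begin{thm}\label{thm:pos}
Let $\{X_{nk}\}$ be an infinitesimal array with independent rows, such that $X_{nk}\ge0$, $c_n=0$, and $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$.
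\begin{enumerate}
\item Every subsequential limit distribution $\nu$ of $S_n$ satisfies
\[
\int\frac{d\nu_\boxplus^{\gamma,\sigma}(t)}{s+t}\le\int\frac{d\nu(t)}{s+t}\le\int\frac{d\nu_*^{\gamma,\sigma}(t)}{s+t},\qquad s>0.
\]
\item $S_n$ converges in distribution to $\nu_\boxplus^{\gamma,\sigma}$ if and only if \eqref{eq:pair} holds. In this case $\Delta_n\to0$, so the conclusion of Proposition \ref{prop:inv} holds as well.
\end{enumerate}
\end{thm}

\begin{proof}
The Golden--Thompson inequality, applied to the truncated variables, gives $\tau(e^{-uS_n})\le\prod_k\tau(e^{-uX_{nk}})$ for $u>0$. Passing to the limit and integrating against $e^{-su}du$, we obtain the upper bound in (1).

The product $\prod_k\tau(e^{-X_{nk}})$ has a positive limit, so $\sum_k\tau(h_1(X_{nk}))$ is bounded. Hence $\sum_ka_{nk}$ is bounded, and $\limsup_n\sigma_n((-\varepsilon,\varepsilon))\le C\varepsilon$ for small $\varepsilon$. Thus $\sigma$ is carried by $(0,\infty)$. By Lemma \ref{lem:pair}, it remains to prove the lower bound in (1) and the necessity of \eqref{eq:pair}.

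For $g>0$, let $H_n(g)=\sum_k\int gt(1+gt)^{-1}d\mu_{nk}(t)$. The derivative of $t/(1+gt)$ is bounded on $[-1/(2g),\infty)$ and equals $1$ at zero. Using infinitesimality and the bound on $\sum_ka_{nk}$, we get
\begin{align*}
\frac{H_n(g)}{g}&=\sum_k\left[a_{nk}+\int\frac{t}{1+gt}\,d\overline\mu_{nk}(t)\right]+o(1)\\
&=\gamma_n+\int\frac{t-g}{1+gt}\,d\sigma_n(t)+o(1).
\end{align*}
So $H_n(g)\to H(g)=g\,\phi^{\gamma,\sigma}(-1/g)$, and $H$ is continuous and nondecreasing. Fix $s>0$, and denote by $g_\boxplus$ the first integral in (1). The reciprocal Cauchy transform $F$ of $\nu_\boxplus^{\gamma,\sigma}$ satisfies $F(z)+\phi^{\gamma,\sigma}(F(z))=z$. Letting $z\to-s$ yields
\begin{equation}\label{eq:free}
sg_\boxplus+H(g_\boxplus)=1.
\end{equation}

We now omit the index $n$, and write
\[
R=(s+S)^{-1},\quad R_k=(s+S-X_k)^{-1},\quad R_{kl}=(s+S-X_k-X_l)^{-1}.
\]
Splitting an entry into a part of small norm and a part of small rank shows that $\tau(R_k-R)$ and $\tau(R_{kl}-R_k)$ tend to zero, uniformly in $k\ne l$. Put $g_k=\tau(R_k)$ and
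\[
A_k=(1+g_kX_k)^{-1},\quad B_k=X_k^{1/2}R_kX_k^{1/2},\quad D_k=X_k^{1/2}(R_k-g_k)X_k^{1/2}.
\]
The resolvent identity gives
\[
X_k^{1/2}RX_k^{1/2}=1-(1+B_k)^{-1}=1-A_k+A_kD_kA_k-E_k,
\]
where $E_k=A_kD_k(1+B_k)^{-1}D_kA_k\ge0$. The operator $A_kD_kA_k$ is bounded, and its trace vanishes by independence. The traces of the left sides add up to $\sum_k\tau(R^{1/2}X_kR^{1/2})=1-s\tau(R)$. Along a subsequence with limit $\nu$, we conclude that $g=\int(s+t)^{-1}d\nu(t)$ satisfies
\begin{equation}\label{eq:defect}
sg+H(g)=1+\lim_n\sum_k\tau(E_k).
\end{equation}
Comparison with \eqref{eq:free} gives $g\ge g_\boxplus$, which completes the proof of (1).

Assume now that $S_n$ converges in distribution to $\nu_\boxplus^{\gamma,\sigma}$. By \eqref{eq:free} and \eqref{eq:defect}, $\sum_k\tau(E_k)\to0$ for every $s>0$. Fix $0<\varepsilon<L$, let $q_k=1_{\{\varepsilon<X_k\le L\}}$, and let $\lambda$ be a bound for $\sum_k\tau(p_k)$, where $p_k=1_{\{X_k>\varepsilon\}}$. Below, $c>0$ depends only on $s,\varepsilon,L$. Since $(1+B_k)^{-1}\ge(1+X_k/s)^{-1}$,
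\[
\tau(E_k)\ge\tau\Big(A_k^2X_k(R_k-g_k)\frac{X_k}{1+X_k/s}(R_k-g_k)\Big)\ge c\,\|q_k(R_k-g_k)q_k\|_2^2.
\]
The operators $Q_k=\sum_{l\ne k}(q_l-\tau(q_l))$ satisfy $\sum_k\|q_kQ_k\|_2^2\le\lambda^2$ by independence. The Schwarz inequality then shows that
\[
J=\sum_k\tau\big(q_k(R_k-g_k)q_kQ_k\big)\to0.
\]
Independence also gives $\tau(q_k(R_{kl}-g_k)q_k(q_l-\tau(q_l)))=0$, so
\[
-J=\sum_{k\ne l}\tau\big((R_{kl}-R_k)q_kq_lq_k\big)-\sum_{k\ne l}\tau(q_k)\tau(q_l)\tau(R_{kl}-R_k).
\]
The last sum tends to zero. Moreover,
\[
R_{kl}-R_k=R_{kl}X_l^{1/2}\big(1+X_l^{1/2}R_{kl}X_l^{1/2}\big)^{-1}X_l^{1/2}R_{kl}\ge c\,R_{kl}q_lR_{kl}.
\]
It follows that $\sum_{k\ne l}\|q_lR_{kl}q_kq_l\|_2^2\to0$. On the other hand,
\[
\|q_l(1-sR_{kl})q_k\|_2^2=\tau(q_k)\tau(q_l)\,\tau\big((1-sR_{kl})^2\big)\le\tau(q_k)\tau(q_l)\,\tau(1-sR).
\]
These two facts imply that
\[
\limsup_n\sum_{k\ne l}\|q_kq_l\|_4^4=\limsup_n\sum_{k\ne l}\|q_lq_kq_l\|_2^2\le\lambda^2(1-sg_\boxplus).
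\]
The left side does not depend on $s$, and the right side tends to zero as $s\to\infty$. Finally, with $r_k=p_k-q_k$ we have $p_kp_l-q_kq_l=r_kp_l+q_kr_l$, and hence
\[
\sum_{k\ne l}\|p_kp_l-q_kq_l\|_4^4\le C\lambda\sum_k\mu_{nk}((L,\infty)).
\]
By \eqref{eq:tail}, the upper limit of the right side tends to zero as $L\to\infty$. This proves \eqref{eq:pair}.
\end{proof}

For example, suppose that a process $(Z_t)_{0\le t\le1}$ has independent increments, and that $Z_t-Z_s$ has the free Poisson distribution with rate $t-s$ whenever $s<t$. Theorem \ref{thm:pos} and the proof of Corollary \ref{cor:proc} show that its increments are free.

\end{document}
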